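\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hs}{\mathsf{HS}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\corr}{\mathsf{corr}}
\newcommand{\vc}{\mathrm{VC}}

\title{Fast Boosting of Simple Learners Requires High-Degree Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Gonen, Hazan and Moran showed that $\tilde O(1/\gamma)$ calls to a weak learner with edge $\gamma$ suffice for boosting when the base-class has bounded VC dimension. Their algorithm combines the weak hypotheses by an arbitrary Boolean function. For halfspaces they also proved that weighted majority votes need nearly $1/\gamma^2$ calls, by a counting argument which already breaks down for quadratic rules. We ask how far the aggregation rule can be simplified before the saving is lost.

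(i) Halfspaces: Aggregating halfspaces in $\R^d$ by the sign of a degree-$k$ polynomial requires $\tilde\Omega(\gamma^{-2d/(d+4k)})$ calls to reach inverse-polynomial error. This holds for every weak learner, every sample size and arbitrary real coefficients. Thus degree $\Theta(d)$ is necessary and sufficient for $\tilde O(1/\gamma)$ calls, and even for $\gamma^{-1.99}$ calls. More generally, for rules that are linear in $D$ fixed features of the weak hypotheses, with $\gamma^{-3}\le D\le\gamma^{-d}$, the optimal number of calls is $\gamma^{-2}D^{-\Theta(1/d)}$. The lower bound combines Forster's method, restricted isometry and concentration of measure.

(ii) General VC classes: In the worst case, the least degree that permits $\tilde O(1/\gamma)$ calls is exactly the dual VC dimension. It can therefore be exponential in the VC dimension.
\end{abstract}

\section{Introduction}

A boosting algorithm has two tasks. It collects hypotheses $b_1,\ldots,b_T$ from a weak learner, each with correlation $\gamma$ with the labels under some distribution, and it chooses an \emph{aggregation rule} $g$ for which $g(b_1,\ldots,b_T)$ is accurate. The rule is usually a weighted majority vote. For general weak learners little is lost by this choice: majority votes need $\tilde O(1/\gamma^2)$ hypotheses, and $\Omega(1/\gamma^2)$ are needed whatever the rule~\cite{Freund,SF}.

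When the weak hypotheses come from a simple base-class $\B$, the choice of rule does affect the number of calls. Suppose, for example, that $\B$ is the class $\hs_d$ of halfspaces in $\R^d$. How many calls are saved by letting products of pairs of weak hypotheses vote as well? What about products of $k$ of them, or a million arbitrary features?

\paragraph{Majority Votes and Arbitrary Rules (previous work).}
Alon, Gonen, Hazan and Moran~\cite{AGHM} treated the two extremes. If $\B$ has bounded VC dimension and $g$ is unrestricted, their Graph Separation Boosting reaches error $\epsilon$ with $\tilde O(\log(1/\epsilon)/\gamma)$ calls. If $\B=\hs_d$ and $g$ is a weighted majority, then $\tilde\Omega(\gamma^{-2d/(d+1)})$ calls are necessary. Their algorithm leaves the choice of $g$ open. They suggest training a second model on the vectors $(b_1(x),\ldots,b_T(x))$, and they ask for efficient realizations.

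Their lower bound is proved by counting, and they point out that it extends to other small families $G$ of rules. It uses a set of $\Theta_d(\gamma^{-2d/(d+1)})$ points all of whose labelings satisfy the weak learning assumption, which is the largest possible size, and it yields
\[
T+\vc(G)=\tilde\Omega\bigl(\gamma^{-2d/(d+1)}\bigr).
\]
Quadratic rules have $\vc(G)=\Theta(T^2)$, so for them this bound is below $1/\gamma$. It leaves open that pairwise products already give the full saving for halfspaces in every dimension.

\paragraph{Rules with One Trained Layer (this work).}
We study rules that apply a fixed feature map to the weak predictions and then a trained linear threshold. Examples are polynomial threshold functions, weighted votes of shallow decision trees over the weak hypotheses, and networks of any depth in which only the last layer is trained. For all of these, finding a consistent rule is a linear program, so they are the first candidates for an efficient realization.

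\paragraph{Main Questions.}
\begin{quote}
\begin{enumerate}
\item \textbf{Halfspaces:} Is there a fixed degree, or a fixed polynomial bound on the number of features, that permits $\gamma^{-1.99}$ calls in every constant dimension?
\item \textbf{General VC classes:} Which parameter of $\B$ controls the degree needed for $\tilde O(1/\gamma)$ calls?
\end{enumerate}
\end{quote}
The answer to the first question is no, and the answer to the second is the dual VC dimension.

To our knowledge, no lower bound polynomially larger than $1/\gamma$ was known for halfspaces and any degree $k\ge2$. Among later works, da Cunha, Larsen and Zou~\cite{CLZ} sharpen the expressivity bounds of~\cite{AGHM} and relate them to sample complexity. Prairie and Tan~\cite{PT} avoid the $1/\gamma^2$ bound under a different assumption, namely closure of the target class under XOR. Boosting with trees and branching programs goes back to~\cite{KM,MM}.

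The limits of a single fixed feature map are well studied, both for approximation~\cite{Barron} and for classification~\cite{Forster,AMY,KMS}. In boosting the features are built from weak hypotheses that depend on the target, so we must rule out exponentially many feature maps at once. For approximation in norm, this is the setting of Temlyakov's nonlinear widths~\cite{Temlyakov}. Here only signs are prescribed, and only at points with a margin.

\paragraph{Outline.}
Section~\ref{sec:main} gives the definitions and results, and Section~\ref{sec:overview} describes the ideas behind the proofs. Section~\ref{sec:hs} proves the lower bound for halfspaces and Section~\ref{sec:general} treats general classes; neither depends on the other. Section~\ref{sec:open} lists open problems.

\section{Main Results}\label{sec:main}

\paragraph{The Model.}
We work in the model of~\cite{AGHM}. Write $\corr_Q(b)=\E_{(x,y)\sim Q}[y\,b(x)]$.

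\begin{definition}[$\gamma$-realizability \cite{AGHM}]
A sample $S$ is \emph{$\gamma$-realizable} by $\B$ if every distribution $Q$ on $S$ admits some $b\in\B$ with $\corr_Q(b)\ge\gamma$.
\end{definition}

Given $m_0$ examples from such a $Q$, the weak learner $\W$ returns a member of $\B$ with expected correlation at least $\gamma/2$. The \emph{dual VC dimension} $d^*$ of $\B$ is the largest number of hypotheses in $\B$ that jointly take all possible sign patterns on the domain. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors, and factors that depend only on the dimension and the degree.

\paragraph{Measuring an Aggregation Rule.}
A rule $g:\{\pm1\}^T\to\{\pm1\}$ has \emph{degree} at most $k$ if it is the sign of a real polynomial of degree at most $k$. The number of features is measured by the following standard notion.

\begin{definition}[Sign-rank]
A family $G$ of $\pm1$-valued functions on a finite set $Z$ has \emph{sign-rank} at most $D$ if there is a map $\Phi:Z\to\R^D$ with the following property: for every $g\in G$ there is $v\in\R^D$ such that $g(u)\langle v,\Phi(u)\rangle>0$ for all $u\in Z$.
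\end{definition}

The rules of degree at most $k$ on $T$ inputs have sign-rank at most $(T+1)^k$.

\subsection{Halfspaces (Section~\ref{sec:hs})}

Our main result says that $D$ features save at most a factor of about $D^{4/d}$ over $1/\gamma^2$.

\begin{theorem}[Lower Bound for Halfspaces]\label{thm:main}
For every $d\ge1$ there is a constant $C_d$ such that the following holds. Let $2\le T\le D$ satisfy
\[
C_d\,T\,D^{4/d}\ln^{19}D\le\gamma^{-2},
\]
and let $G$ be a family of rules on $T$ inputs with sign-rank at most $D$. Then there is a sample $S$, contained in a grid $\{0,\ldots,r-1\}^d$ of $\tilde O(D^2)$ points, such that:
\begin{enumerate}
\item $S$ is $\gamma$-realizable by $\hs_d$.
\item For all $b_1,\ldots,b_T\in\hs_d$ and $g\in G$, the hypothesis $g(b_1,\ldots,b_T)$ errs on more than a $\frac1{40D}$ fraction of $S$.
\end{enumerate}
\end{theorem}

Item 2 covers all tuples of halfspaces. So under the uniform distribution on $S$, the bound holds for every weak learner and for boosters with unlimited time and examples.

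\begin{corollary}[Polynomial Rules]\label{cor:degree}
Fix $d,k\ge1$. For every small enough $\gamma$ there is a sample, $\gamma$-realizable by $\hs_d$, on which a rule of degree at most $k$ needs
\[
T=\tilde\Omega\Bigl(\gamma^{-\frac{2d}{d+4k}}\Bigr)
\]
halfspaces to reach error $\gamma^{2k}/40$.
\end{corollary}

For each fixed degree the exponent tends to $2$ as $d$ grows. Making $\gamma^{-2+\tau}$ calls requires degree at least $\tau d/8$, and making $\tilde O(1/\gamma)$ calls requires degree at least $d/4$. Degree $d$ suffices by Theorem~\ref{thm:upper} below.

The error here is inverse-polynomial, whereas the bound of~\cite{AGHM} for $k=1$ holds at constant error and has a better exponent. Since Graph Separation Boosting depends on the error only logarithmically, it still makes $\tilde O(1/\gamma)$ calls at our accuracy.

The same samples become easy if a hidden layer is trained too.

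\begin{proposition}[Two Trained Layers]\label{prop:two}
The sample in Corollary~\ref{cor:degree} is classified without error by a majority of $\tilde O(\gamma^{-2})$ threshold gates, all applied to the same $\tilde O(\gamma^{-4k/(d+4k)})$ halfspaces.
\end{proposition}

For $d\gg k\ge2$ this network has far fewer weights than the polynomials that Corollary~\ref{cor:degree} excludes. So the obstruction is not the number of parameters.

\subsection{General VC Classes (Section~\ref{sec:general})}

\subsubsection{Upper Bound}

The following algorithm shows that the form of Theorem~\ref{thm:main} is correct. It combines the edge deletions of Graph Separation Boosting~\cite{AGHM} with the pair weights of RankBoost~\cite{FISS}.

\begin{framed}
\noindent\textbf{Algorithm 1: Split or Vote}

\noindent\textbf{Input:} a $\gamma$-realizable sample $((x_i,y_i))_{i\le m}$ and a parameter $1\le\lambda\le1/\gamma$.

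\smallskip
\noindent Set $E=\{(i,j):y_i=+1,\ y_j=-1\}$, $f=0$ and $\alpha=\lambda\gamma/4$. The weight of an edge $(i,j)\in E$ is $e^{f(x_j)-f(x_i)}$, and $\Psi$ denotes the total weight of $E$. While $\Psi\ge1$:
\begin{enumerate}
\item Let $Q$ be the distribution of a uniformly random endpoint of an edge drawn in proportion to its weight. Call $\W$ on $Q$ and obtain $b$.
\item \emph{Split:} if the edges with $b(x_i)\ne b(x_j)$ have total weight at least $\Psi/\lambda$, delete them and mark $b$.
\item \emph{Vote:} otherwise, if $\corr_Q(b)\ge\gamma/4$, set $f\leftarrow f+\alpha b/2$.
\end{enumerate}
Let $c_1,\ldots,c_L$ be the marked hypotheses. Output $\sign(f-P(c_1,\ldots,c_L))$, where $P$ is a polynomial of least degree that makes this hypothesis consistent with the sample.
\end{framed}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\B$ have dual VC dimension $d^*\ge1$. The number $T$ of calls made by Algorithm~1 satisfies
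\[
\Pr[T>t]\le m^2\exp(-t\lambda\gamma^2/16).
\]
Moreover, $L\le1+2\lambda\ln m$, and $P$ exists and has degree at most $d^*$.
\end{theorem}

Taking $\lambda=1/\gamma$ gives $O(\log(m)/\gamma)$ calls and a rule of degree at most $d^*$. The output is a function of the weak hypotheses, so the compression argument of \cite[Section~4.1.1]{AGHM} applies. For fixed $d^*$, it shows that $m=\mathrm{poly}(m_0/(\gamma\epsilon))$ examples give error $\epsilon$.

If the marked hypotheses are listed first, the output rules form a family of sign-rank at most $T+(2+2\lambda\ln m)^{d^*}$. Halfspaces in $\R^d$ have $d^*=d$. Choosing $\lambda=\Theta(D^{1/d}/\ln m)$ and comparing with Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Calls versus Features]\label{cor:features}
Let $\gamma^{-3}\le D\le\gamma^{-d}$. Consider fitting samples of size $\gamma^{-O_d(1)}$ that are $\gamma$-realizable by $\hs_d$, using rules of sign-rank at most $D$. The optimal number $T$ of calls satisfies
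\[
\tilde\Omega\bigl(\gamma^{-2}D^{-4/d}\bigr)\le T\le\tilde O\bigl(\gamma^{-2}D^{-1/d}\bigr).
\]
\end{corollary}

\subsubsection{Lower Bound}

For general classes the degree $d^*$ cannot be lowered even by one, and this holds at constant error.

\begin{theorem}[The Dual VC Dimension is Necessary]\label{thm:dual}
For every $d\ge2$ there is a class $\B$ with dual VC dimension at most $d$ and VC dimension at most $\log_2d+2$ such that the following holds. For every integer $d/2\le k<d$ and every small enough $\gamma$, there is a $\gamma$-realizable sample on which a rule of degree at most $k$ needs
\[
T=\tilde\Omega\Bigl(\gamma^{-\frac{2d}{d+k}}\Bigr)
\]
hypotheses from $\B$ to reach error $1/10$.
\end{theorem}

The exponent exceeds $1$ for $k=d-1$. A class of VC dimension $v$ has $d^*<2^{v+1}$~\cite{Assouad}. Hence, over classes of VC dimension at most $v$, where $v\ge3$, the worst-case degree needed for $\tilde O(1/\gamma)$ calls lies between $2^{v-2}$ and $2^{v+1}$.

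\section{Technical Overview}\label{sec:overview}

\subsection{Halfspaces}

\paragraph{Sums of Waves.}
Independent random labels on a grid with far more than $\gamma^{-2}$ points are not $\gamma$-realizable. We use \emph{pairwise} independent labels instead. They are the signs of a normalized sum $F$ of $n$ random cosine waves on a grid of side $r$, and we keep the points where $|F|$ is not small. As in Barron's work~\cite{Barron}, each wave is a combination of halfspaces, here of total weight $O_d(r)$. The edge is therefore about $1/(r\sqrt n)$, while the grid has $r^d$ points. For large $d$ we get many points at almost no cost in the edge.

\paragraph{One Tuple of Halfspaces.}
Fix $b_1,\ldots,b_T$. The available hypotheses then have sign-rank at most $D$. Forster's method~\cite{Forster} shows that they all fail on a typical $F$ once $r^d\gg D^2$. The method is designed for total labelings. It applies here because the set of retained points is pairwise independent too.

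\paragraph{All Tuples of Halfspaces.}
The main difficulty is that the halfspaces depend on $F$. There are $\exp(\tilde O(T))$ tuples, and a second-moment argument is much too weak for a union bound of this size. We use concentration of measure, in the spirit of the blowing-up lemma~\cite{AGK}. If a fixed tuple succeeds with probability that is not exponentially small, then a typical $F$ differs in only a few waves from a sum on which the tuple succeeds.

This is a contradiction only if changing those waves changes very few labels. Forster's method guarantees just a $1/D$ fraction of errors, and an $L_2$ bound on the change is not enough. We use restricted isometry to show that a change in up to $n/\mathrm{polylog}$ waves is significant at no more than $O(n)$ of the $r^d$ points. Taking $n\approx T$ and $r^d\approx D^2$ gives $\gamma^{-2}\approx TD^{4/d}$.

\subsection{General VC Classes}

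In Algorithm~1, a hypothesis that separates a lot of weight makes a lot of progress, so there are few splits. A hypothesis that separates little weight has small variance on the remaining edges, so it can be given a vote $\lambda$ times larger than usual.

For Theorem~\ref{thm:dual} we may design the class, and counting works again. We place noisy copies of a random label, as in Freund's lower bound~\cite{Freund}, on the graphs of low-degree polynomials over a finite field. Two such graphs have a small intersection, so the dimensions stay bounded whatever the noise is. Random subsets of an incidence structure are used in a similar way in~\cite{AMY}.

\section{Halfspaces}\label{sec:hs}

Throughout this section $X=\{0,\ldots,r-1\}^d$ and $N=r^d\ge1600$.

\subsection{Three Tools}

\begin{theorem}[Forster \cite{Forster}]\label{thm:forster}
Let $\phi_1,\ldots,\phi_N\in\R^D$, where $N\ge D$ and every $D$ of the vectors are linearly independent. There is an invertible matrix $A$ such that the unit vectors $u_i=A\phi_i/\|A\phi_i\|$ satisfy $\sum_iu_iu_i^\top=\frac NDI$.
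\end{theorem}

The functions $\omega\mapsto e^{2\pi i\omega\cdot x}$, for $x\in X$, are orthonormal on $[0,1)^d$ and have modulus $1$. The restricted isometry theorem for such systems, which originates in~\cite{CT,RV}, implies the following.

\begin{theorem}[{\cite[Theorem~12.31]{FR}}]\label{thm:rip}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $1\le z\le N$ and $n\ge C_0z\ln^4N$ be integers, and let $\omega_1,\ldots,\omega_n$ be independent and uniform in $[0,1)^d$. With probability at least $3/4$, every $a\in\R^X$ with at most $z$ nonzero entries satisfies
\[
\sum_{j=1}^n\Bigl|\sum_{x\in X}a_xe^{2\pi i\omega_j\cdot x}\Bigr|^2\le2n\|a\|_2^2.
\]
\end{theorem}

\begin{lemma}[Concentration]\label{lem:conc}
Let $U,V$ be events in a product of $n$ probability spaces. If every point of $U$ differs from every point of $V$ in at least $t$ coordinates, then $\Pr[U]\Pr[V]\le e^{-t^2/n}$.
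\end{lemma}

\begin{proof}
Let $\mu$ be the expected Hamming distance to $U$.\footnote{Our events are Borel subsets of a cube. Their Hamming neighborhoods are analytic sets, and hence measurable.} McDiarmid's inequality~\cite{McDiarmid} gives $\Pr[U]\le e^{-2\mu^2/n}$ and $\Pr[V]\le e^{-2\max(t-\mu,0)^2/n}$. Finally, $2\mu^2+2\max(t-\mu,0)^2\ge t^2$.
\end{proof}

\subsection{The Hard Samples}

Let $\xi=(\xi_1,\ldots,\xi_n)$, where the $\xi_j=(\omega_j,\theta_j)$ are independent and uniform in $[0,1)^d\times[0,1)$. For $J\subseteq[n]$ define
\[
F_{\xi,J}(x)=\frac1{\sqrt n}\sum_{j\in J}\cos\bigl(2\pi(\omega_j\cdot x+\theta_j)\bigr),\qquad F_\xi=F_{\xi,[n]}.
\]
The sample associated with $\xi$ is
\[
S_\xi=\bigl\{(x,\sign F_\xi(x)):x\in X,\ |F_\xi(x)|\ge1/9\bigr\}.
\]

\begin{lemma}[The Edge]\label{lem:edge}
For every $\xi$, the sample $S_\xi$ is $\frac1{27dr\sqrt n}$-realizable by $\hs_d$.
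\end{lemma}

\begin{proof}
Consider one wave $(\omega,\theta)$. Let $t_1<\cdots<t_M$ be the values of $\omega\cdot x$ on $X$, and let $c_i=\cos(2\pi(t_i+\theta))$. On $X$ the wave equals
\[
\frac{c_1+c_M}2+\sum_{i<M}\frac{c_{i+1}-c_i}2\,\sign\Bigl(\omega\cdot x-\frac{t_i+t_{i+1}}2\Bigr).
\]
All $t_i$ lie in $[0,dr]$, on which the cosine has total variation $4dr$. So the absolute values of the coefficients sum to at most $1+2dr\le3dr$.

On $X$, constants and negations of halfspaces are halfspaces. Hence $F_\xi$ is a nonnegative combination of halfspaces with total weight at most $3dr\sqrt n$. Every distribution $Q$ on $S_\xi$ has $\E_Q[yF_\xi(x)]\ge1/9$, so one of these halfspaces has correlation at least $1/(27dr\sqrt n)$.
\end{proof}

\begin{lemma}[Pairwise Independence]\label{lem:pair}
The variables $F_\xi(x)$, for $x\in X$, are pairwise independent, symmetric and identically distributed. Also, $p:=\Pr[|F_\xi(x)|\ge1/3]\ge1/5$.
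\end{lemma}

\begin{proof}
If $x\ne x'$, then $x'-x$ is a nonzero integer vector, so $\omega_j\cdot(x'-x)$ is uniform modulo $1$. Given $\omega_j$, the phase $\omega_j\cdot x+\theta_j$ is uniform modulo $1$. Thus the phases of wave $j$ at $x$ and at $x'$ are independent and uniform. Since the waves are independent, the first assertion follows.

A cosine with uniform phase has mean $0$, second moment $1/2$ and fourth moment $3/8$. So $\E F_\xi(x)^2=1/2$ and $\E F_\xi(x)^4\le3/4$. The Paley--Zygmund inequality, applied to $F_\xi(x)^2$, gives $p\ge(1-\frac29)^2\cdot\frac13>\frac15$.
\end{proof}

Fix an integer $1\le z\le N$. Call $\xi$ \emph{stable} if for every $J\subseteq[n]$ with $|J|<z/162$, fewer than $z$ points $x\in X$ have $|F_{\xi,J}(x)|\ge1/9$.

\begin{lemma}[Stability]\label{lem:stable}
If $n\ge C_0z\ln^4N$, then $\xi$ is stable with probability at least $3/4$.
\end{lemma}

\begin{proof}
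Assume the conclusion of Theorem~\ref{thm:rip}, and suppose that $|F_{\xi,J}|\ge1/9$ on a set $Z$ of $z$ points. Let $a_x=\sign F_{\xi,J}(x)$ for $x\in Z$, and $a_x=0$ elsewhere. By the Cauchy--Schwarz inequality,
\[
\frac z9\le\sum_xa_xF_{\xi,J}(x)\le\frac1{\sqrt n}\sum_{j\in J}\Bigl|\sum_xa_xe^{2\pi i\omega_j\cdot x}\Bigr|\le\sqrt{\frac{|J|}n}\cdot\sqrt{2nz}=\sqrt{2|J|z}.
\]
Therefore $|J|\ge z/162$.
\end{proof}

\subsection{A Single Class of Small Sign-Rank}

Fix a class $\cH\subseteq\{\pm1\}^X$ of sign-rank at most $D$. Say that $\xi$ \emph{defeats} $\cH$ if every $h\in\cH$ disagrees with $\sign F_\xi$ on at least $N/(20D)$ of the points where $|F_\xi|\ge1/3$.

\begin{lemma}[Constant Probability]\label{lem:one}
If $N\ge1600D^2$, then $\xi$ defeats $\cH$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Take feature vectors in $\R^D$ that witness the sign-rank. They satisfy finitely many strict inequalities, so we may perturb them into general position. Theorem~\ref{thm:forster} then gives unit vectors $u_x$ with $\sum_xu_xu_x^\top=\frac NDI$. Invertible maps and positive scalings preserve the representation. So every $h\in\cH$ has the form $h(x)=\sign\langle v,u_x\rangle$ for a unit vector $v$. The vectors $u_x$ do not depend on $\xi$.

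Let $y_x=\sign F_\xi(x)$ if $|F_\xi(x)|\ge1/3$, and $y_x=0$ otherwise. By Lemma~\ref{lem:pair}, these variables are pairwise independent, with $\E y_x=0$ and $\E y_x^2=p$. The cross terms therefore vanish in both of the following expectations, where $\|\cdot\|_F$ is the Frobenius norm:
\[
\E\Bigl\|\sum_xy_xu_x\Bigr\|^2\le N,\qquad\E\Bigl\|\sum_x(y_x^2-p)u_xu_x^\top\Bigr\|_F^2\le N.
\]
By Markov's inequality, with probability at least $1/2$ both norms are at most $2\sqrt N$. Assume that this happens.

Take $h\in\cH$ with its vector $v$, and put $a_x=\langle v,u_x\rangle\in[-1,1]$. Let $M$ be the number of points with $y_xa_x<0$. Then
\[
2\sqrt N\ge\sum_xy_xa_x\ge\sum_xy_x^2|a_x|-2M\ge\sum_xy_x^2a_x^2-2M\ge\frac{pN}D-2\sqrt N-2M.
\]
Since $p\ge1/5$ and $4\sqrt N\le N/(10D)$, we get $M\ge N/(20D)$.
\end{proof}

The next lemma is the key step. At the cost of constant factors in the margin and in the number of errors, it makes the failure probability exponentially small.

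\begin{lemma}[Exponentially Small Probability]\label{lem:amp}
Assume that $N\ge1600D^2$, $z\le N/(80D)$ and $n\ge C_0z\ln^4N$. Let $V_\cH$ be the set of stable $\xi$ for which some $h\in\cH$ errs on at most $N/(40D)$ examples of $S_\xi$. Then
\[
\Pr[V_\cH]\le4\exp\Bigl(-\frac{z^2}{162^2\,n}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of stable $\xi$ that defeat $\cH$. Lemmas~\ref{lem:stable} and~\ref{lem:one} give $\Pr[U]\ge1/4$. By Lemma~\ref{lem:conc}, it suffices to show that any $\xi\in U$ and $\xi'\in V_\cH$ differ in at least $z/162$ coordinates.

Suppose that the set $J$ of coordinates where they differ is smaller. We have
\[
F_\xi-F_{\xi'}=F_{\xi,J}-F_{\xi',J}.
\]
Both $\xi$ and $\xi'$ are stable, so $|F_\xi-F_{\xi'}|<2/9$ outside a set of fewer than $2z$ points. Outside this set, every point with $|F_\xi(x)|\ge1/3$ appears in $S_{\xi'}$ with label $\sign F_\xi(x)$.

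Let $h$ witness that $\xi'\in V_\cH$. Among the points with $|F_\xi|\ge1/3$, it disagrees with $\sign F_\xi$ on fewer than
\[
\frac N{40D}+2z\le\frac N{20D}
\]
points. This contradicts the assumption that $\xi$ defeats $\cH$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The Parameters.}
Let $K=10\cdot162^2C_0$, and let $r\ge3$ be the least integer for which $N=r^d$ satisfies
\[
N\ge160KdD^2\ln^5N.
\]
Then $N\ge1600D^2$ and $N=O_d(D^2\ln^5D)$. Put
\[
z=\lceil KdT\ln^5N\rceil,\qquad n=\lceil C_0z\ln^4N\rceil.
\]
Since $T\le D$, we have $z\le2KdD\ln^5N\le N/(80D)$, so Lemma~\ref{lem:amp} applies. Since $n\le2C_0z\ln^4N$, the exponent in that lemma satisfies
\[
\frac{z^2}{162^2\,n}\ge\frac z{2\cdot162^2C_0\ln^4N}\ge5dT\ln N.
\]

\paragraph{The Union Bound.}
Each tuple $b_1,\ldots,b_T$ defines the class
\[
\cH=\{g(b_1,\ldots,b_T)|_X:g\in G\}.
\]
If $\Phi$ is the feature map of $G$, then $x\mapsto\Phi(b_1(x),\ldots,b_T(x))$ shows that $\cH$ has sign-rank at most $D$. The class depends only on the restrictions of the $b_i$ to $X$. By the Sauer--Shelah--Perles Lemma, halfspaces have at most $N^{d+1}+1\le N^{3d}$ such restrictions. So there are at most $N^{3dT}$ classes, and
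\[
\Pr\Bigl[\bigcup_\cH V_\cH\Bigr]\le N^{3dT}\cdot4N^{-5dT}<\frac34.
\]
By Lemma~\ref{lem:stable}, some stable $\xi$ lies in none of the sets $V_\cH$. Let $S=S_\xi$. Every hypothesis $g(b_1,\ldots,b_T)$ errs on more than $N/(40D)\ge|S|/(40D)$ of its examples, which proves Item 2.

\paragraph{The Edge.}
By Lemma~\ref{lem:edge}, $S$ is $\gamma_0$-realizable, where
\[
\gamma_0^{-2}=729d^2N^{2/d}n=O_d\bigl(D^{4/d}\ln^{10}D\cdot T\ln^9D\bigr).
\]
For a large enough $C_d$, the assumption of the theorem gives $\gamma_0\ge\gamma$. This proves Item 1. \qed

\subsection{Polynomial Rules and Two-Layer Rules}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Let $T$ be the largest integer that satisfies the inequality of Theorem~\ref{thm:main} with $D=(T+1)^k$. Then $T=\tilde\Theta(\gamma^{-2d/(d+4k)})$. For small $\gamma$ we have $2\le T\le\gamma^{-2}-1$, and so $D\le\gamma^{-2k}$. Apply the theorem to the family of all rules of degree at most $k$. This family also covers rules that use fewer than $T$ inputs.
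\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
On the grid, each coordinate can be written as
\[
x_i=\sum_{\ell=1}^{r-1}\frac{1+\sign(x_i-\ell+1/2)}2.
\]
So on the grid every halfspace is a threshold gate applied to these $d(r-1)$ axis-parallel halfspaces. Here $r=\tilde O(T^{2k/d})=\tilde O(\gamma^{-4k/(d+4k)})$. Finally, a $\gamma$-realizable sample of size at most $N$ is classified correctly by a majority of $O(\gamma^{-2}\log N)$ base hypotheses~\cite{Freund}.
\end{proof}

\section{General VC Classes}\label{sec:general}

\subsection{Upper Bound}

We use the fact behind the linear-algebraic proofs of the Sauer--Shelah--Perles Lemma~\cite{FP,Smolensky}.

\begin{lemma}\label{lem:poly}
If $Z\subseteq\{\pm1\}^L$ shatters no set of $d^*+1$ coordinates, then every function $Z\to\R$ agrees on $Z$ with a polynomial of degree at most $d^*$.
\end{lemma}

\begin{proof}
Start from a multilinear polynomial that represents the function. If $|I|>d^*$, then some pattern $\sigma\in\{\pm1\}^I$ does not occur in $Z$, so $\prod_{i\in I}(1+\sigma_iu_i)=0$ for all $u\in Z$. This expresses $\prod_{i\in I}u_i$ by monomials of lower degree. Repeat until no monomial of degree above $d^*$ remains.
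\end{proof}

\begin{restated}[Theorem~\ref{thm:upper} restated]
Algorithm~1 satisfies $\Pr[T>t]\le m^2\exp(-t\lambda\gamma^2/16)$ and $L\le1+2\lambda\ln m$. The polynomial $P$ exists and has degree at most $d^*$.
\end{restated}

\begin{proof}
Consider one round, with weak hypothesis $b$. Draw an edge $(i,j)$ in proportion to its weight, and let $\Delta=(b(x_i)-b(x_j))/2\in\{0,\pm1\}$. Put $\rho=\E\Delta$ and $a=\E\Delta^2$. Then $\rho=\corr_Q(b)$, and $a\ge|\rho|$ is the fraction of the weight that $b$ separates. Recall that $\alpha\le1/4$. There are three cases.
\begin{itemize}
\item In a split, $a\ge1/\lambda$ and $\Psi$ is multiplied by $1-a\le1-\alpha\rho$.
\item In a vote, $a<1/\lambda$ and $\rho\ge\gamma/4$. Then $\Psi$ is multiplied by
\[
\E e^{-\alpha\Delta}\le1-\alpha\rho+\alpha^2a\le1-\alpha(\rho-\gamma/4)\le1.
\]
\item Otherwise $\rho<\gamma/4$ and $\Psi$ is unchanged.
\end{itemize}
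In every case the factor is at most $\min\{1,\,1-\alpha(\rho-\gamma/4)\}$.

Given the past, $\rho$ has expectation at least $\gamma/2$. So the factor has conditional expectation at most $1-\lambda\gamma^2/16$. Let $\Psi_t$ be the total weight after round $t$, with $\Psi_t=0$ if that round is not executed. Since $\Psi_0\le m^2$,
\[
\Pr[T>t]\le\Pr[\Psi_t\ge1]\le\E\Psi_t\le m^2\exp(-t\lambda\gamma^2/16).
\]

The weight never increases, and each split multiplies it by at most $e^{-1/\lambda}$. Just before the last split we have $1\le\Psi\le m^2e^{-(L-1)/\lambda}$, which gives the bound on $L$.

Group the examples by the value of $(c_1(x),\ldots,c_L(x))$. At termination, $E$ consists exactly of the oppositely labeled pairs that lie in a common group. Each has weight below $1$, so $f(x_i)>f(x_j)$ for all $(i,j)\in E$. Hence within each group some threshold on $f$ strictly separates the positive examples from the negative ones. By Lemma~\ref{lem:poly}, these thresholds are the values of a polynomial of degree at most $d^*$ in $c_1,\ldots,c_L$.
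\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
We build one finite component for each integer $d/2\le k<d$ and each large prime $q$. Let $s=\lfloor q^{d/k-1}\rfloor$, so that $36\le s\le q$, and let $\beta=6/\sqrt s$.

The points of the component are the $N=q^d$ polynomials $x$ of degree less than $d$ over $\mathbb F_q$. Independently for each $x$, draw a uniform label $y_x\in\{\pm1\}$. Given the label, draw independent signs $\sigma_{x,1},\ldots,\sigma_{x,s}$, each with mean $\beta y_x$. For $(j,a)\in[s]\times\mathbb F_q$ define
\[
b_{j,a}(x)=+1\iff x(j)=a\ \text{ and }\ \sigma_{x,j}=+1.
\]
The domain is the disjoint union of the components. The class $\B$ consists of the constant $+1$ and all the $b_{j,a}$, each extended by $-1$ outside its own component.

\paragraph{The Dimensions are Small.}
Distinct polynomials agree in at most $d-1$ places. So, whatever the random choices, at most $d-1$ nonconstant hypotheses are positive on any two given points. If $d+1$ hypotheses took all sign patterns, they would be nonconstant, and $d$ of them would be positive on two distinct points. Hence $d^*\le d$. If $v\ge2$ points are shattered, then at least $2^{v-2}$ hypotheses are positive on the first two. Hence $2^{v-2}\le d$.

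\paragraph{The Sample is Realizable.}
Let $S$ consist of the examples $(x,y_x)$ of the component with $y_x\sum_j\sigma_{x,j}\ge3\sqrt s$. This quantity has mean $6\sqrt s$, so by Hoeffding's inequality a point is omitted with probability at most $e^{-9/2}<1/80$. With probability at least $3/4$, at most $N/20$ points are omitted. On the component,
\[
\sum_j\sigma_{x,j}=\sum_{j,a}b_{j,a}(x)+(qs-s).
\]
The right side is a nonnegative combination of members of $\B$ with total weight at most $2qs$. Thus $S$ is realizable with edge $3\sqrt s/(2qs)\ge q^{-(d+k)/(2k)}$.

\paragraph{Few Hypotheses Do Not Suffice.}
Let $T$ be the largest integer such that
\[
T\le\frac{qs}{144}\qquad\text{and}\qquad D:=(T+1)^k\le\frac N{1000\ln(N+1)}.
\]
Then $T=\tilde\Omega(q^{d/k})$. Hypotheses other than the $b_{j,a}$ of this component are constant on it, and can be absorbed into the rule.

Fix a set $A$ of at most $T$ pairs $(j,a)$. For each $x$, reveal the signs $\sigma_{x,j}$ with $(j,x(j))\in A$, and let $t_x$ be their number. These signs determine the hypotheses indexed by $A$. Each pair $(j,a)$ is met by $N/q$ polynomials, so the average of $t_x$ is at most $T/q$.

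Let $e_x$ be the posterior probability of the less likely value of $y_x$. The two laws of the revealed signs at $x$, given $y_x=\pm1$, have Bhattacharyya coefficient $(1-\beta^2)^{t_x/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\beta^2)^{t_x}}\le\beta\sqrt{t_x}$. By concavity,
\[
\sum_x\E e_x\ge\sum_x\frac{1-\beta\sqrt{t_x}}2\ge\frac N2\Bigl(1-\beta\sqrt{T/q}\Bigr)\ge\frac N4.
\]
The $e_x$ are independent. By Hoeffding's inequality, $\sum_xe_x\ge N/5$ except with probability $e^{-N/200}$.

Condition on revealed signs for which this holds. The labels remain independent, and any fixed labeling errs at $x$ with probability at least $e_x$. It therefore makes at least $N/6$ errors, except with probability $e^{-N/450}$. Rules of degree at most $k$ have VC dimension at most $D$, so they produce at most $(N+1)^D$ labelings from the hypotheses in $A$. There are at most $(qs+1)^T\le(N+1)^D$ sets $A$. The total failure probability is at most
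\[
2(N+1)^{2D}e^{-N/450}\le2e^{N/500-N/450}<\frac12
\]
for large $q$.

Fix an outcome in which no such failure occurs and at most $N/20$ points are omitted. Then every rule of degree at most $k$, applied to any $T$ members of $\B$, errs on at least $N/6-N/20>|S|/10$ examples of $S$.

Given $\gamma$, use Bertrand's postulate to choose a prime $q$ with $q\le\gamma^{-2k/(d+k)}\le2q$. The corresponding sample is $\gamma$-realizable, and $T=\tilde\Omega(\gamma^{-2d/(d+k)})$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}

For halfspaces, the $\tilde O(1/\gamma)$ bound of~\cite{AGHM} cannot be reached by training one linear layer on fewer than $\gamma^{-\Omega(d)}$ fixed features. Several questions remain.
\begin{itemize}
\item Corollary~\ref{cor:features} leaves a factor of $4$ in the exponent of $D$. Accordingly, the least degree that permits $\tilde O(1/\gamma)$ calls for halfspaces lies between $d/4$ and $d$. Is it exactly $d$?
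\item Algorithm~1 uses few features, but their degree is $d^*$. Can rules of degree $k\ll d^*$ achieve $\gamma^{-2+\Omega(k/d^*)}$ calls?
\item Does Corollary~\ref{cor:degree} hold at constant error? For general feature maps this calls for lower bounds on approximate versions of sign-rank; see~\cite{KMS,BHKR}.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{AGK} R.~Ahlswede, P.~G\'acs and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 1976.
\bibitem{AGHM} N.~Alon, A.~Gonen, E.~Hazan and S.~Moran. Boosting simple learners. \emph{TheoretiCS}, 2023. Preliminary version in STOC 2021.
\bibitem{AMY} N.~Alon, S.~Moran and A.~Yehudayoff. Sign rank versus VC dimension. COLT 2016.
\bibitem{Assouad} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 1983.
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 1993.
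\bibitem{BHKR} R.~Bindua, H.~Hatami, H.~Karimi and R.~Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
\bibitem{CT} E.~Cand\`es and T.~Tao. Near-optimal signal recovery from random projections: universal encoding strategies? \emph{IEEE Trans. Inform. Theory}, 2006.
\bibitem{CLZ} A.~da Cunha, K.~G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 2002.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{FP} P.~Frankl and J.~Pach. On the number of sets in a null $t$-design. \emph{European J. Combin.}, 1983.
\bibitem{Freund} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inform. and Comput.}, 1995.
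\bibitem{FISS} Y.~Freund, R.~Iyer, R.~E. Schapire and Y.~Singer. An efficient boosting algorithm for combining preferences. \emph{J. Mach. Learn. Res.}, 2003.
\bibitem{KMS} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT 2020.
\bibitem{KM} M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{J. Comput. System Sci.}, 1999.
\bibitem{MM} Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{J. Comput. System Sci.}, 2002.
\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{PT} A.~Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.
\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 2008.
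\bibitem{SF} R.~E. Schapire and Y.~Freund. \emph{Boosting: Foundations and Algorithms}. MIT Press, 2012.
\bibitem{Smolensky} R.~Smolensky. Well-known bound for the VC-dimension made easy. \emph{Comput. Complexity}, 1997.
\bibitem{Temlyakov} V.~N. Temlyakov. Nonlinear Kolmogorov widths. \emph{Math. Notes}, 1998.
\end{thebibliography}

\end{document}
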